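\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent(\emph{#1})\ }
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\eps}{\varepsilon}

\title{Sharp Conditions for the Markov Chain Rate Change Formula\\ with a Hidden Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate change formula for a continuous-time Markov chain driven by a hidden signal is proven for unbounded rates. The usual bounds are replaced by an integral test involving the volume growth of a reversing measure and the sensitivity of that measure to the signal. The test is shown to be sharp: beyond it, a Brownian signal can destroy the formula although every frozen chain is positive recurrent. The admissible signals are also determined. A continuous signal gives a valid formula for every finite-mass Gibbs model if and only if it is piecewise a semimartingale. Among fractional Brownian motions, only Brownian motion qualifies. The unnormalized filtering equation is obtained as a corollary.
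\end{abstract}

\section{Introduction}

One can sample a complicated Markov chain, or estimate a signal hidden in its rates, by running a simple chain and weighting its paths. Let $X$ be a signal in a Polish space $E$ and let $Y$ take values in a countable set $O$. When the signal is at $x$, we want $Y$ to have the generator
\[
\mathbb L(x)\psi(i)=\sum_{j\ne i}\gamma_{ij}(x)[\psi(j)-\psi(i)].
\]
Under a reference probability $Q$, it instead has rates $\bar\gamma_{ij}$ that ignore the signal. With $\gamma_i=\sum_{j\neq i}\gamma_{ij}$ and $\bar\gamma_i=\sum_{j\neq i}\bar\gamma_{ij}$, the weight is
\begin{equation}\label{A}
A_t=\exp\Big(\int_0^t[\bar\gamma_{Y_s}-\gamma_{Y_s}(X_s)]\,ds\Big)
\prod_{s\le t:\,Y_s\ne Y_{s-}}\frac{\gamma_{Y_{s-}Y_s}(X_s)}{\bar\gamma_{Y_{s-}Y_s}}.
\end{equation}
Kouritzin \cite[Theorem 2.1]{Ko} proved that $A$ is a martingale and that it converts $Q$ into the desired model $P$. In particular, if $X$ has generator $L$, then
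\begin{equation}\label{MP}
M^P_t=\varphi(X_t)\psi(Y_t)-\int_0^t\big[\psi(Y_s)L\varphi(X_s)+\varphi(X_s)\mathbb L(X_s)\psi(Y_s)\big]ds
\end{equation}
is a $P$-martingale. His hypotheses are
\begin{equation}\label{C}
\sup_i\bar\gamma_i<\infty,\qquad \sup_{x,i}\gamma_i(x)/\bar\gamma_i<\infty,\qquad \gamma_i(x),\ \bar\gamma_i>0,
\end{equation}
so the target rates must be bounded.

It is classical that $A$ is a martingale exactly when the target chain does not explode (see Jacod \cite{Ja}, and Goodman \cite{Go} for a recent account for $h$-transforms). The difficulty is to decide this from the rates, and three kinds of criteria are available. The exponential moment conditions of L\'epingle and M\'emin \cite{LM} and Sokol and Hansen \cite{SH} handle rates of about linear growth. Lyapunov conditions are sharp for a given time-dependent chain (see Zhang \cite{Zh} and the work of Chen and Spieksma discussed there), but one has to find the Lyapunov function, and it may have to depend upon the signal. Volume tests need no such function. Grigor'yan's test for manifolds \cite{Gr} was carried over to reversible chains by Folz \cite{Fo} and, in general form, by Huang, Keller and Schmidt \cite{HKS}. Capacity versions have since appeared \cite{GHHS,DF}. These tests concern one fixed symmetric generator and allow no signal.

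A signal changes the problem, because it moves the reversing measure and can thereby drive the chain outward. Such transport is familiar from flashing ratchets \cite{EL} and from walks among time-dependent conductances \cite{HK}. We determine how much of it can be tolerated. Suppose, for illustration, that $\mathbb L(x)$ is reversible for weights $m_i(x)$ and that its outward jumps have bounded second moment in a radius $\rho$. Suppose also that
\[
\log\sum_{\rho_i<r}m_i(x)\le f(r),\qquad m_i\,L(1/m_i)\le g(\rho_i)^2 .
\]
Our main result, Theorem \ref{main}, gives the rate change formula whenever
\begin{equation}\label{test}
\int_1^\infty\frac{r\,dr}{f(r)+r\,g(r)}=\infty .
\end{equation}
It also allows irreversible rates and non-Markov signals, and it contains both Kouritzin's theorem and the volume test of \cite{HKS}. Two converses follow. Theorem \ref{sharp} shows that the growth allowed by (\ref{test}) is sharp. Theorem \ref{signal} identifies exactly the continuous signals for which a result of this kind holds. We know of no earlier volume test for chains whose reversing measure moves, nor of an earlier link between such tests and the semimartingale property.

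The proof of Theorem \ref{main} bounds displacement by entropy dissipation. This idea goes back to Nash \cite{Na} and appears for Markov chains in the speed limit of \cite{SFS}. Other borrowed ideas are credited where they are used.

\subsection{Layout}
Section 2 states and proves the rate change formula. Section 3 contains the two converses. Section 4 gives the application to filtering, and Section 5 concludes.

\subsection{Notation}
$X$ has c\`adl\`ag paths and $\{\mathcal F^X_t\}$ is its filtration, augmented as usual. Stopping times and semimartingales refer to this filtration unless another is named. We put $\mathcal F_t=\sigma(X_s,Y_s:s\le t)$ and $\mathcal G_t=\sigma(X)\vee\mathcal F_t$. The process $N$ counts the jumps of $Y$.

Rates vanish on the diagonal, and a single subscript on a rate denotes its row sum. We write $a_+=\max(a,0)$ and $H\cdot Z=\int H\,dZ$.

We say that $X$ has generator $L$ if $M^\varphi_t=\varphi(X_t)-\int_0^tL\varphi(X_s)ds$ is a martingale for all $\varphi$ in a class $D_L$ of bounded continuous functions with $L\varphi$ bounded.

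A \emph{cover} is a countable family of intervals $(s,\tau]$ whose union is a.s.\ $(0,\infty)$, where each $s\ge0$ is deterministic and each $\tau\ge s$ is a bounded stopping time. The intervals $(0,n]$ are the basic example. A process $Z$ is a \emph{piecewise semimartingale} if $(Z_{t\wedge\tau})_{t\ge s}$ is a semimartingale for each interval of some cover.

\section{Rate Change Formula}

We work on path space. Under $Q$ and given $X$, the process $Y$ is a Markov chain with rates $\bar\gamma_{ij}$ and an initial law depending only upon $X_0$. The rates $\gamma_{ij}$ are measurable, and we impose a basic condition:
\begin{itemize}
\item[(B)] The reference chain has finite rates and does not explode. If $\bar\gamma_{ij}=0$, then $\gamma_{ij}\equiv0$. Each $\gamma_i$ is finite, and $\int_0^t\gamma_i(X_s)ds<\infty$ a.s.\ for all $t$.
\end{itemize}
The remaining conditions refer to the following objects, which may be chosen freely:
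\begin{itemize}
\item a splitting $\gamma_{ij}=\alpha_{ij}+\theta_{ij}+\beta_{ij}$ into nonnegative measurable rates;
\item a radius $\rho:O\to[0,\infty)$ whose balls $B_r=\{i:\rho_i<r\}$ are finite;
\item continuous weights $m_i:E\to(0,\infty)$, with reciprocals $w_i=1/m_i$;
\item nondecreasing functions $f,g:[0,\infty)\to[1,\infty)$;
\item a continuous $\kappa:E\to[0,\infty)$, and a measurable $c:E\to[0,\infty)$ with $\int_0^tc(X_s)ds<\infty$ a.s.\ for all $t$.
\end{itemize}
Suppressing the argument $x$, we require the following for all $x,i,j,r$.
\begin{itemize}
\item[(V1)] $m_i\alpha_{ij}=m_j\alpha_{ji}$ and $\sum_j\alpha_{ij}(\rho_j-\rho_i)_+^2\le c$.
\item[(V2)] $\sum_{i\in B_r}m_i\le e^{\kappa f(r)}$.
\item[(V3)] For each interval $(s,\tau]$ of some cover there is a continuous, adapted, nondecreasing process $K$ such that, for every $i$,
\[
w_i(X_{t\wedge\tau})-w_i(X_s)-g(\rho_i)^2\int_s^{t\wedge\tau}w_i(X_u)\,dK_u,\qquad t\ge s,
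\]
is a local supermartingale.
\item[(V4)] $\sum_j\theta_{ij}(\rho_j-\rho_i)_+\le c\,g(\rho_i)$, \ $\sum_jm_j\theta_{ji}\le m_i\big(\theta_i+c\,g(\rho_i)^2\big)$ \ and \ $\beta_i\le c$.
\end{itemize}
If the weights do not depend upon $x$, then (V3) holds for every signal. If $X$ has generator $L$, then it holds when $w_i\in D_L$ and $Lw_i\le c\,g(\rho_i)^2w_i$. The conditions on $\theta$ bound its outward drift and its divergence, in the spirit of \cite{GT} for diffusions.

\begin{theorem}\label{main}
Suppose (B), (V1)--(V4) and (\ref{test}) hold. Then $A$ is a $Q$-martingale for both $\{\mathcal G_t\}$ and $\{\mathcal F_t\}$, and there is a probability $P$ with $\frac{dP}{dQ}\big|_{\mathcal G_t}=A_t$ for all $t$. Under $P$, the law of $(X,Y_0)$ is unchanged and, given $X$, the process $Y$ is a non-explosive Markov chain with rates $\gamma_{ij}(X_t)$.

If $X$ has generator $L$, then (\ref{MP}) is an $\{\mathcal F_t\}$-local martingale under $P$ for all $\varphi\in D_L$ and bounded $\psi$. It is a martingale if $E^PN_t<\infty$ for all $t$.
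\end{theorem}

\noindent{\bf Note:} Three earlier results are special cases.
\begin{enumerate}
\item Under (\ref{C}), take $\beta=\gamma$, summable constant weights, any radius and $f=g=1$. Here $E^PN_t<\infty$, so we recover \cite[Theorem 2.1]{Ko}. The support condition in (B) is tacit there. The filtration must contain the signal, as it does in the proof given there.
\item With no signal, take $\alpha=\gamma$, $g=1$ and $\rho$ the distance to a point in an intrinsic metric with finite balls. Then (\ref{test}) is equivalent to $\int^\infty r\,dr/f(r)=\infty$, and we recover \cite[Theorem 1.1]{HKS}.
\item For a counting process with $\gamma_{i,i+1}(x)\le c(x)g(i)$, take $\theta=\gamma$, $m_i=1$, $\rho_i=i$ and $f(r)=1+r$. Then (\ref{test}) is the classical condition $\sum1/g(i)=\infty$ (see \cite{SH}).
\end{enumerate}

\begin{proof}
Let $\PP$ be the joint law of $X$ and the minimal chain with rates $\gamma_{ij}(X_t)$ and the same initial law as under $Q$. Let $\zeta$ be its explosion time.

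\step{Reduce to non-explosion}
Fix $X$ and $Y_0=i_0$. Consider the path $y$ on $[0,t]$ that jumps at times $t_1<\dots<t_n$ to states $i_1,\dots,i_n$. Under $\PP$, its density with respect to $dt_1\cdots dt_n$ is
\[
\exp\Big(-\int_0^t\gamma_{y_s}(X_s)ds\Big)\prod_{l=1}^n\gamma_{i_{l-1}i_l}(X_{t_l}).
\]
The same formula holds under $Q$ with $\bar\gamma$. By (B), it follows that
\begin{equation}\label{density}
E^Q[A_t\Xi]=\EE[\Xi;\ \zeta>t]\qquad\text{for all $\mathcal G_t$-measurable }\Xi\ge0 .
\end{equation}
Hence the first paragraph of the theorem holds, with $P=\PP$, once we show that $\zeta=\infty$ a.s.

\step{An inequality for fixed $x$}
Let $R,\lambda,\delta>0$, and put $B=B_{2R}$ and $\phi_i=(\rho_i-R)_+\wedge R$. For a vector $p\ge0$ vanishing off $B$, set
\[
q_i=\delta m_i,\qquad z_i=1+p_i/q_i,\qquad \xi_i=\log z_i+\lambda\phi_i .
\]
We claim that
\begin{equation}\label{key}
\begin{split}
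\sum_{i,j}p_i(\alpha_{ij}+\theta_{ij})(\xi_j-\xi_i)
\le\sum_{i\in B}\Big[&\lambda^2(p_i+q_i)\sum_j\alpha_{ij}(\phi_j-\phi_i)_+^2\\
&+\lambda p_i\sum_j\theta_{ij}(\phi_j-\phi_i)_++c\,g(\rho_i)^2p_i\Big].
\end{split}
\end{equation}
The left side converges absolutely, since $\xi$ is bounded and $B$ is finite.

For the $\alpha$ terms, note that $p_i=q_i(z_i-1)$ and that $q_i\alpha_{ij}$ is symmetric. An unordered pair, labelled so that $\phi_i\le\phi_j$, therefore contributes
\[
q_i\alpha_{ij}(z_i-z_j)\big[\lambda(\phi_j-\phi_i)-\log(z_i/z_j)\big].
\]
This is nonpositive if $z_i\le z_j$. Otherwise $i\in B$, and $\log(z_i/z_j)\ge(z_i-z_j)/z_i$ bounds it by $\frac14\lambda^2q_iz_i\alpha_{ij}(\phi_j-\phi_i)^2$. Since $q_iz_i=p_i+q_i$, this gives the first term on the right of (\ref{key}).

For the $\theta$ terms, the part involving $\phi$ gives the second term. Put $\chi_i=z_i-1-\log z_i\in[0,p_i/q_i]$. The inequality $z_i\log(z_j/z_i)\le z_j-z_i$ says that $(z_i-1)\log(z_j/z_i)\le\chi_j-\chi_i$. Hence, by (V4),
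\[
\sum_{i,j}p_i\theta_{ij}\log\frac{z_j}{z_i}
\le\sum_{i\in B}\chi_i\Big(\sum_jq_j\theta_{ji}-q_i\theta_i\Big)
\le c\sum_{i\in B}g(\rho_i)^2p_i ,
\]
and (\ref{key}) follows.

\step{Localize}
Assume for now that $\beta=0$. Fix an interval $(s,\tau]$ on which the property in (V3) holds, and start the chain at time $s$ from a fixed state $o$. We continue to write $\PP$ for the resulting law and will show that
\begin{equation}\label{local}
\PP(\zeta\le\tau)=0 .
\end{equation}
Put $C_t=K_t-K_s+\int_s^tc(X_u)du$. For $n\in\mathbb N$, consider the stopping time that equals
\[
\tau\wedge\inf\{t\ge s:\ C_t\ge n\text{ or }\kappa(X_t)>n\}
\]
if $w_o(X_s)\le n$, and equals $s$ otherwise. Almost surely it equals $\tau$ for all large $n$. We may therefore assume that $C_\tau\le n$, that $\kappa(X_t)\le n$ on $[s,\tau)$, and that $w_o(X_s)\le n$ on $\{\tau>s\}$. Suppose that $\eps=\PP(\zeta\le\tau)>0$.

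\step{Follow the entropy}
For $k\ge1$ with $2^k\ge\rho_o$, take $R=R_k=2^k$ and write $\phi^k$ for $\phi$. Put $f_k=f(2R_k)$, $g_k=g(2R_k)$ and $\delta=e^{-k-nf_k}$. Let $\zeta_k$ be the exit time from $B=B_{2R_k}$. As $B$ is finite, (B) gives $\zeta_k<\zeta$ on $\{\zeta<\infty\}$.

The vector $p_i(t)=\PP(Y_t=i,\ t<\zeta_k\mid X)$ solves the finite linear system
\[
\dot p_j=\sum_{i\in B}p_i\gamma_{ij}(X_t)-p_j\gamma_j(X_t),\qquad j\in B.
\]
Thus it is absolutely continuous and $\{\mathcal F^X_t\}$-adapted. Define
\[
\Phi(p,w)=\int_0^p\log\Big(1+\frac{uw}\delta\Big)du,\qquad
F_t=\sum_{i\in B}\Phi\big(p_i(t),w_i(X_t)\big)+\lambda\Big[R-\sum_{i\in B}p_i(t)(R-\phi_i)\Big].
\]
Then $F_t\ge\lambda R\,\PP(\zeta_k\le t\mid X)\ge0$. On $\{\tau>s\}$ we also have
\[
F_s\le\log(1+n/\delta)\le H_k:=k+2nf_k .
\]
The function $\Phi$ is smooth and concave in $w$, with $0\le w\,\partial_w\Phi\le p$. So the second order and jump corrections in It\^o's formula for $F$ are nonpositive. The derivative of $F$ in $p_i$ is $\xi_i-\lambda R$, and this expression vanishes off $B$. Using (V3), we obtain on $(s,\tau]$
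\[
dF_t\le\sum_{i,j}p_i\gamma_{ij}(\xi_j-\xi_i)\,dt+\sum_{i\in B}g(\rho_i)^2p_i\,dK_t+d(\text{local martingale}).
\]
Insert (\ref{key}) and take expectations on $\{\tau>s\}$, using localization and Fatou's lemma. By (V1) and (V2), the terms containing $q_i$ contribute at most $\lambda^2n\delta e^{nf_k}=\lambda^2ne^{-k}$. Therefore
\begin{equation}\label{budget}
\lambda\eps R_k\le H_k+S_k+\lambda D_k+\lambda^2a_k\qquad\text{for all }\lambda>0,
\end{equation}
where
\begin{align*}
a_k&=ne^{-k}+\EE\int_s^{\tau\wedge\zeta_k}\sum_j\alpha_{Y_tj}(X_t)(\phi^k_j-\phi^k_{Y_t})_+^2\,dt,\\
D_k&=\EE\int_s^{\tau\wedge\zeta_k}\sum_j\theta_{Y_tj}(X_t)(\phi^k_j-\phi^k_{Y_t})_+\,dt,\qquad
S_k=\EE\int_s^{\tau\wedge\zeta_k}g(\rho_{Y_t})^2\,dC_t .
\end{align*}

\step{Sum over the scales}
The intervals $[R_k,2R_k)$ are disjoint, so $\sum_k(\phi^k_j-\phi^k_i)_+\le(\rho_j-\rho_i)_+$. Also $g(\rho_{Y_t})\le g_k$ for $t<\zeta_k$. Hence (V1) and (V4) give
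\[
\sum_ka_k<\infty,\qquad\sum_kD_k/g_k\le n .
\]
Optimizing $\lambda$ in (\ref{budget}) yields
\[
\eps R_k\le D_k+2\sqrt{a_kH_k}+2\sqrt{a_kS_k}.
\]
Divide the indices $k$ into three classes according to which term on the right is largest.

In the first class $\eps R_k\le3D_k$, so $R_k/g_k$ is summable.

In the second class $R_k^2/(k+2nf_k)\le36a_k/\eps^2$. This forces $f_k\ge k$ for all but finitely many of these indices, so $R_k^2/f_k$ is summable.

For $l\ge1$, let $J_l$ be the set of indices in the third class with $2^{l-1}\le g_k<2^l$, and put
\[
b_l=4^{-l}\,\EE\int_s^{\tau\wedge\zeta}g(\rho_{Y_t})^2\,1_{\{g(\rho_{Y_t})<2^l\}}\,dC_t .
\]
Summing a geometric series gives $\sum_lb_l\le4n/3$. For $k\in J_l$ we have $S_k\le4^lb_l$, so $\eps R_k\le6\cdot2^l\sqrt{a_kb_l}$. Thus $J_l$ is finite. If it is nonempty with largest element $k(l)$, then
\[
\sum_{k\in J_l}\frac{R_k}{g_k}\le\frac{2R_{k(l)}}{2^{l-1}}\le\frac{24}\eps\sqrt{a_{k(l)}b_l}.
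\]
The $k(l)$ are distinct, so this is summable in $l$ by the Cauchy--Schwarz inequality.

Altogether $\sum_k\min(R_k^2/f_k,\,R_k/g_k)<\infty$. The part of the integral (\ref{test}) over $[2R_k,4R_k]$ is at most six times the $k$th term. This contradiction proves (\ref{local}).

\step{Restore $\beta$}
Jumps of bounded rate are added by a standard argument (compare \cite{GHM}). Mark a jump from $i$ to $j$ at time $t$ with probability $\beta_{ij}(X_t)/\gamma_{ij}(X_t)$. Given $X$, the mean number of marked jumps before $t\wedge\zeta$ is at most $\int_0^tc(X_u)du<\infty$. So on $\{\zeta<\infty\}$ there are a.s.\ an interval $(s,\tau]$ of the cover containing $\zeta$ and a rational $u\in[s,\zeta)$ with no marked jump in $(u,\zeta)$.

Given $X$ and $Y_u=o$, the chain up to its next marked jump is the $(\alpha+\theta)$-chain killed at rate $\beta_i(X_t)$. By (\ref{local}) for the interval $(u,\tau\vee u]$, that chain a.s.\ does not explode by time $\tau$. There are countably many choices of interval, $u$ and $o$. Hence $\zeta=\infty$ a.s.

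\step{Identify the martingale problem}
Under $P$, the conditional law of $Y|_{[0,t]}$ given $X$ depends only upon $X|_{[0,t]}$. Thus $M^\varphi$ is an $\{\mathcal F_t\}$-martingale. Conditioning on $X$ shows that $\psi(Y_t)-\int_0^t\mathbb L(X_s)\psi(Y_s)ds$ is a martingale when stopped at the $n$th jump of $Y$.

Given $X$, the jump times of $Y$ have densities, so $X$ and $Y$ have no common jumps. Integration by parts now shows that $M^P$ is a local martingale. Finally, $E^P\int_0^t\gamma_{Y_s}(X_s)ds=E^PN_t$. If this is finite, then $\sup_{s\le t}|M^P_s|$ is integrable.
\end{proof}

A natural case is that of Gibbs weights in a hidden field.

\begin{corollary}\label{gibbs}
Let $z:E\to\mathbb R$ be continuous and let $Z=z(X)$ be a continuous piecewise semimartingale. Suppose (B) holds and $\alpha=\gamma$ satisfies (V1) with
\[
m_i(x)=\mu_ie^{-h_iz(x)},\qquad\sum_{i\in B_r}\mu_i\le e^{f(r)},\qquad|h_i|\le g(\rho_i).
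\]
Then (\ref{test}) implies the conclusions of Theorem \ref{main}.
\end{corollary}

\begin{proof}
On an interval of the cover, split $Z$ into a continuous local martingale $M$ and a continuous finite variation process $V$. It\^o's formula gives (V3) with $dK=|dV|+d\langle M\rangle$. Condition (V2) holds with $\kappa=1+|z|$ and with $f+g$ in place of $f$, which does not affect (\ref{test}).
\end{proof}

\begin{remark}
On $O=\mathbb Z^d$, take $\mu_i=1$ and $\rho_i=\sqrt{\log(e+|i|)}$. The corollary then covers all reversible rates with $|h_i|\le\rho_i$ and
\[
\sum_j\gamma_{ij}(x)|j-i|^2\le c(x)(e+|i|)^2\log(e+|i|).
\]
Symmetric rates obeying this bound are covered by Theorem \ref{main} for every signal.

For instance, let $\gamma_{n,n+1}(x)=\gamma_{n+1,n}(x)=n^2(2+(-1)^n\cos x)$ on $\mathbb N$. No nonnegative $V$ tending to infinity satisfies $\mathbb L(x)V\le CV$ at both $x=0$ and $x=\pi$. Such a $V$ would also be a Lyapunov function for the explosive chain with upward rate $3n^2$ and downward rate $(n-1)^2$.
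\end{remark}

\section{Sharpness}

\subsection{The Integral Test}

For $f(r)=1+rg(r)$, condition (\ref{test}) reads $\int^\infty dr/g(r)=\infty$. If it fails, then the volume alone, or the signal alone, can invalidate the formula. Part (a) below is of a well-known type, and part (b) is a ratchet.

\begin{theorem}\label{sharp}
Let $g\ge1$ be nondecreasing with $\int_0^\infty dr/g(r)<\infty$. There are models of each of the following kinds that satisfy (B) and (V1) with $\alpha=\gamma$, and for which $E^QA_t\to0$ as $t\to\infty$.
\begin{itemize}
\item[(a)] There is no signal, and (V2) holds with $f(r)=1+rg(r)$.
\item[(b)] $X$ is a Brownian motion, the rates are smooth in $x$, $\sup_x\sum_im_i(x)<\infty$, and (V3) holds with $g$. For every fixed $x$, the chain generated by $\mathbb L(x)$ is positive recurrent.
\end{itemize}
\end{theorem}

\begin{proof}
Take $O=\{0,1,\dots\}$ with unit nearest neighbour reference rates. Put $\rho_0=0$, let $\omega_n$ be the largest power of $2$ not exceeding $g(\rho_n)$, and put $\rho_{n+1}=\rho_n+1/\omega_n$. Then $\rho_n\to\infty$ and $\#B_r\le1+rg(r)$. As the steps are at most $1$,
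\[
\sum_n\omega_n^{-2}\le2\sum_n\frac{\rho_{n+1}-\rho_n}{g(\rho_n)}\le2\int_0^\infty\frac{dr}{g((r-1)_+)}<\infty .
\]
We will construct nearest neighbour chains with the following property. At each arrival in $n$, given the past of $(X,Y)$, the holding time has mean at most $3\omega_n^{-2}$ and the next jump is upward with probability at least $0.51$. Comparison with a biased walk then bounds the mean number of visits to each state by $50$. So $\EE\zeta<\infty$, and $E^QA_t\to0$ by (\ref{density}).

For (a), take $\gamma_{n,n+1}=2\omega_n^2$, $\gamma_{n,n-1}=\omega_n^2$ and $m_n=2^n\omega_n^{-2}$.

For (b), put $u_n(x)=(-1)^n2^{-1/2}\cos(100\,\omega_nx)$ and take
\[
\gamma_{n,n+1}=4\omega_n^2(1+u_n)(1-u_{n+1}),\qquad
\gamma_{n,n-1}=5\omega_n^2(1-u_n^2),\qquad
m_n=\frac{(4/5)^n}{\omega_n^2(1+u_n)} .
\]
In both cases there is no downward jump from $0$. In (b), condition (V1) holds with $c=12$ and the total mass is bounded. Also $\frac12w_n''\le2\cdot10^4g(\rho_n)^2w_n$, which gives (V3). For fixed $x$ the chain does not explode, by Theorem \ref{main}, and it has a finite reversing measure. Hence it is positive recurrent.

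Let $I$ be a holding interval at $n$, and condition on the past at its start. Since $\gamma_n\ge\omega_n^2/3$, we have $e:=\omega_n^2\,\EE|I|\le3$. The signal remains a Brownian motion in the joint filtration, so Dynkin's formula gives
\[
\Big|\EE\int_I\cos(\Omega X_t)\,dt\Big|\le4\Omega^{-2}\qquad(\Omega>0).
\]
For $n\ge1$, expand $\gamma_{n,n\pm1}/\omega_n^2$ in cosines. The $\omega_n$ are nondecreasing powers of $2$, so every nonzero frequency is at least $100\,\omega_n$. The upward rate has constant term at least $4$, and its other coefficients have absolute sum at most $8$. The corresponding numbers for the downward rate are $15/4$ and $5/4$.

The jump probabilities $\pi_\pm=\EE\int_I\gamma_{n,n\pm1}(X_t)dt$ therefore satisfy
\[
\pi_+\ge4e-32\cdot10^{-4},\qquad\pi_-\le\tfrac{15}4e+5\cdot10^{-4}.
\]
Since $\pi_++\pi_-=1$, we get $31\pi_+\ge16-0.056$, and so $\pi_+>0.51$.
\end{proof}

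\subsection{The Signal}

Condition (V3) makes the weights piecewise semimartingales. We now show that this is necessary, even for finite total mass and bounded sensitivity.

Let $Z$ be any continuous real process. Take as hidden state its history $X_t=(t,Z_{\cdot\wedge t})$, which is a Markov process in $[0,\infty)\times C[0,\infty)$. A \emph{finite-mass Gibbs model} is a model satisfying (B), and (V1) with $\alpha=\gamma$, whose weights are
\[
m_i(X_t)=\mu_ie^{-h_iZ_t},\qquad\sum_i\mu_i<\infty,\qquad|h_i|\le1 .
\]

\begin{theorem}\label{signal}
$A$ is a martingale for every finite-mass Gibbs model if and only if $Z$ is a piecewise semimartingale.
\end{theorem}

We use the following theorem of Beiglb\"ock, Schachermayer and Veliyev \cite[Theorem 1.6]{BSV}. If a locally bounded, c\`adl\`ag, adapted process $S$ on $[0,T]$ is not a semimartingale, then there are simple predictable $H^j$ such that
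\begin{equation}\label{BSV}
\|H^j\|_\infty\to0,\qquad\sup_{t\le T}\|(-H^j\cdot S)_{t}\vee0\|_\infty\to0,\qquad(H^j\cdot S)_T\vee0\not\to0\text{ in probability}.
\end{equation}
Here a simple integrand changes value at finitely many stopping times. The plan is to convert gains from betting on $Z$ into movement of the chain toward states of very small weight. From such a state it can descend a steep ramp to a larger radius.

\begin{proof}
Sufficiency is Corollary \ref{gibbs}. Suppose that $Z$ is not a piecewise semimartingale.

\step{Find a bad time}
For rational $s\ge0$, let $\mathcal T_s$ be the set of bounded stopping times $\tau\ge s$ for which $(Z_{t\wedge\tau})_{t\ge s}$ is a semimartingale. It is closed under finite maxima. So it contains a sequence $\tau_{s,n}$ increasing to $\tau_s^*=\operatorname{ess\,sup}\mathcal T_s$, along which $Q(\tau=\tau_s^*)$ tends to its supremum over $\mathcal T_s$. Each $\tau\in\mathcal T_s$ then a.s.\ satisfies $\tau\le\tau_{s,n}$ for some $n$.

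The intervals $(s,\tau_{s,n}]$ do not form a cover, and their union is predictable. Apply the predictable section theorem to its complement in $(0,\infty)$, and truncate the resulting time at a large $T$. This gives a predictable time $0<\eta\le T$ and an event $\Gamma\in\mathcal F^X_\infty$ of positive probability such that
\begin{equation}\label{bad}
Q(\Gamma,\ s<\eta\le\tau)=0\qquad\text{for all rational $s$ and all }\tau\in\mathcal T_s .
\end{equation}
Shrinking $\Gamma$, assume that $\sup_{t\le T}|Z_t|\le z_0$ on $\Gamma$ for a constant $z_0$. Let $\eta_n<\eta$ be stopping times increasing to $\eta$.

\step{Bet near the bad time}
Fix $n$. Call a simple predictable $H$ \emph{$n$-admissible} if $|H|\le1$, $H$ vanishes off $(\eta_n,\eta]$, and $H\cdot Z\ge-1$ at all times. We claim that $(H\cdot Z)_T\to\infty$ in probability on $\Gamma$ along some $n$-admissible sequence.

The variables $1+(H\cdot Z)_T$ form a convex set $\mathcal C$ of nonnegative variables, to which we apply the decomposition of Brannath and Schachermayer \cite{BS}. Consider the events on which some sequence from $\mathcal C$ tends to infinity in probability. By averaging and a diagonal choice, they are closed under countable unions. So there is a largest one up to null sets. Let $\Omega_b$ be its complement.

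On $\Omega_b$, the set $\mathcal C$ is bounded in probability. Otherwise there would be $V_j\in\mathcal C$ with $\inf_jQ(\Omega_b,V_j\ge j)>0$. By weak compactness and Mazur's lemma, convex combinations of the tails of the sequence $1_{\Omega_b\cap\{V_j\ge j\}}$ converge a.s.\ to a nonzero limit. The same combinations of the $V_j$ tend to infinity where that limit is positive, which contradicts maximality.

It remains to show that $Q(\Gamma\cap\Omega_b)=0$. Put
\[
\tau_l=\eta\wedge\inf\{t\ge\eta_n:\ Q(\Omega_b\mid\mathcal F^X_t)<1/l\}.
\]
For an $n$-admissible $H$, let $\upsilon$ be the first time that $H\cdot Z$ reaches a level $G>0$. By continuity,
\[
Q\big((H\cdot Z)_{\tau_l}>G\big)\le Q(\upsilon<\tau_l)\le l\,Q(\Omega_b,\ \upsilon<\tau_l).
\]
Since $H1_{[0,\upsilon]}$ is also $n$-admissible, the right side tends to $0$ as $G\to\infty$, uniformly in $H$. Hence $Z_{\cdot\wedge\tau_l}-Z_{\cdot\wedge\eta_n}$ is a semimartingale, because rescaling the integrands in (\ref{BSV}) would contradict this bound.

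Thus the time equal to $\tau_l\vee s$ on $\{\eta_n\le s\}$, and to $s$ elsewhere, lies in $\mathcal T_s$. Almost surely on $\Omega_b$ we have $\inf_tQ(\Omega_b\mid\mathcal F^X_t)>0$, so $\tau_l=\eta$ for large $l$. There is also a rational $s\in[\eta_n,\eta)$. Now (\ref{bad}) gives $Q(\Gamma\cap\Omega_b)=0$.

\step{Use unit stakes}
Let $n$, $G>0$ and $\eps\in(0,1)$ be given. We will find $n'>n$, a grid $t_l=lT/J$ with $0\le l\le J$, and $\mathcal F^X_{t_l}$-measurable stakes $e_l\in\{-1,0,1\}$. Write $\Delta_l=Z_{t_{l+1}}-Z_{t_l}$. The following will hold on $\Gamma$ outside an event of probability at most $2\eps$.
\begin{itemize}
\item[(i)] $e_l\ne0$ exactly for $l_0\le l<l_1$, where $\eta_n<t_{l_0}<t_{l_1}<\eta_{n'}$.
\item[(ii)] The gains $\sum_{l<j}e_l\Delta_l$ are all at least $-2-\log(1/\eps)$, and the final gain is at least $G$.
\end{itemize}
Put $G'=2G+1+2\log(1/\eps)$. Choose successively a large $n_1$, an $n_1$-admissible $H$, a large $n_2$ and a large $n'$. By the previous step, we can arrange that on $\Gamma$, outside an event of probability less than $\eps$,
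\[
\eta_n<\eta_{n_1},\qquad\operatorname{osc}_{[\eta_{n_1},\eta]}Z\le\tfrac12,\qquad(H\cdot Z)_{\eta_{n_2}}>G',\qquad\eta_{n_2}<\eta_{n'} .
\]
Let $l_0\le l<l_1$ be the indices with $\eta_{n_1}\le t_l<\eta_{n_2}$, and put $H_l=H_{t_l+}$. Since $H$ is a step function and $Z$ is continuous, the Riemann sums for $H\cdot Z$ converge uniformly a.s. For large $J$ we may therefore add two requirements while keeping the exceptional probability below $\eps$. First, $t_{l_1}<\eta_{n'}$. Second, the sums $\sum_{l_0\le l<j}H_l\Delta_l$, $j\le l_1$, stay above $-2$ and end above $G'$.

Let $\tilde H_l$ be $\frac12H_l-(Z_{t_l}-Z_{t_{l_0}})$ truncated to $[-1,1]$. On the event just described there is no truncation, and
\begin{equation}\label{qv}
\sum_{l_0\le l<j}\big(\tilde H_l\Delta_l-\tfrac12\Delta_l^2\big)
=\tfrac12\sum_{l_0\le l<j}H_l\Delta_l-\tfrac12(Z_{t_j}-Z_{t_{l_0}})^2 .
\end{equation}
Using independent uniform variables, choose $e_l=\pm1$ with conditional mean $\tilde H_l$ for $l_0\le l<l_1$, and put $e_l=0$ otherwise. Given $Z$, Hoeffding's lemma shows that
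\[
\exp\sum_{l_0\le l<j}\big[(\tilde H_l-e_l)\Delta_l-\tfrac12\Delta_l^2\big]
\]
is a supermartingale in $j$. It therefore stays at or below $1/\eps$ with probability at least $1-\eps$. By Fubini's theorem, this remains true for some fixed values of the uniform variables. Fix them. Then (ii) follows from (\ref{qv}).

\step{Pulses and sweeps}
To \emph{resample} a pair $\{i,j\}$ means that a chain located in the pair is placed at $i$ or $j$ with probabilities proportional to their weights. A \emph{pulse} of strength $\Lambda$ does this at a constant rate, whose integral is $\Lambda$, over a short time interval. Its jump rates are reversible for the current weights.

Consider two rows of states, each numbered from $1$. The states of the source row have a common weight $a$, and those of the target row have a common weight $b$. A \emph{sweep} takes the source states $i$ in decreasing order and resamples each with the target states $j$ in increasing order. This is a counter-current exchanger; a similar protocol is used in \cite{CJK} to imitate swaps by partial thermalizations.

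A chain at source state $r$ is first affected by the pair $(r,1)$. After the pair $(i,j)$, it is in the source row with probability $a/(a+b)$, and its next pair is then $(i,j+1)$. Otherwise it is in the target row, and its next pair is $(i-1,j)$. Hence it finishes at target state
\begin{equation}\label{sweep}
1+\xi_1+\dots+\xi_r,\qquad\xi_1,\xi_2,\dots\text{ independent geometric on $\{0,1,\dots\}$ with mean }a/b,
\end{equation}
provided that this number does not exceed the length of the target row.

\step{Build stage $k$}
Put $\eps_k=2^{-k}Q(\Gamma)/10$ and $M_k=\frac12\eps_k^3e^{-z_0-2}$ for $k\ge1$. Fix $k$ and write $\eps=\eps_k$. Choose an integer $d$ with $d^{-1/2}\le\eps$ and $de^{-\sqrt d}\le\eps$. Put $M'=M_{k+1}(\eps/d)^d$, and choose $G>0$ with $2M_ke^{-G}\le\eps M'$.

Take unit stakes for this $G$ and $\eps$, with $n$ equal to the $n'$ of the previous stage and $n=1$ for the first stage. Stage $k$ has the following states, where the integer $I$ is chosen below:
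\begin{itemize}
\item an inlet $o_k$ of constant weight $M_k$ and an outlet of constant weight $M'$, both at radius $k$;
\item rows $+1$ and $-1$ at radius $k$, each with $I$ states, of weights $(\eps/I)e^{-Z_t}$ and $(\eps/I)e^{Z_t}$ respectively;
\item a ramp of states at radii $k+j/d$ with constant weights $M'(d/\eps)^j$, $0\le j\le d$, which starts at the outlet and ends at $o_{k+1}$.
\end{itemize}
Put $e_{-1}=0$. Whenever $e_l\ne e_{l-1}$, sweep at time $t_l$ from row $e_{l-1}$ to row $e_l$. Here a source row $0$ means the inlet and a target row $0$ means the outlet. After the first sweep into the outlet, apply pulses of strength $\sqrt d$ to the $d$ consecutive pairs of the ramp in turn.

\step{Estimate stage $k$}
Fix a signal path in $\Gamma$ that satisfies (i) and (ii), and start the chain at $o_k$. For now, treat the sweeps as instantaneous. Number them $v=1,\dots,v^*$, where $v^*\le J+1$. At sweep $v$, let $a_v$ and $b_v$ be the source and target weights and let $\Sigma_v$ be the accumulated gain. Then $a_1=M_k$, $\Sigma_1=0$, $b_{v^*}=M'$ and
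\[
a_{v+1}e^{\Sigma_{v+1}}=b_ve^{\Sigma_v}.
\]
Let $r_0=1$, and generate $r_v$ from $r_{v-1}$ by (\ref{sweep}), ignoring the row lengths. Put $U_0=M_k$ and $U_v=r_vb_ve^{\Sigma_v}$. Then
\[
\EE[U_v\mid r_0,\dots,r_{v-1}]=U_{v-1}+b_ve^{\Sigma_v}.
\]
For $v<v^*$, the last term is at most $e^{(2J+1)z_0}/I$. So a large deterministic $I$ ensures that $\EE U_{v^*-1}\le2M_k$.

By Doob's inequality, $\max_{v<v^*}U_v\le2M_k/\eps$ with probability at least $1-\eps$. In that case (ii) gives
\[
r_v\le\frac{2M_k}\eps\cdot\frac{e^2}\eps\cdot\frac{Ie^{z_0}}\eps=I\qquad(1\le v<v^*),
\]
so the rows are long enough. Moreover $\EE[r_{v^*}-1]\le2M_ke^{-G}/M'\le\eps$. Thus the chain reaches the outlet with probability at least $1-2\eps$. The ramp then fails to carry it to $o_{k+1}$ with probability at most $d(e^{-\sqrt d}+\eps/d)\le2\eps$.

Now replace each resampling in the sweeps by a pulse of strength $\Lambda$. Run all the pulses belonging to time $t_l$ one after another within $[t_l+\ell,t_l+2\ell)$, where $2\ell<T/J$. Each $e_l$ is a.s.\ a Borel function of $Z_{\cdot\wedge(t_l+\ell)}$, so the rates are Borel functions of $X_t$.

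Since $Z$ is continuous, the conditional success probability converges to its instantaneous value as $\Lambda\to\infty$ and $\ell\to0$. We can therefore fix $\Lambda$, $\ell$ and a signal event $\Gamma_k\subset\Gamma$ with $Q(\Gamma\setminus\Gamma_k)\le3\eps_k$ on which two things hold. All pulses of stage $k$ occur within $(\eta_n,\eta_{n'})$, and they carry the chain from $o_k$ to $o_{k+1}$ with conditional probability at least $1-5\eps_k$.

\step{Join the stages}
Add the rates of all the stages and start at $o_1$. The balls are finite, and $\sum_i\mu_i\le\sum_k(M_k+2\eps_k+2M_{k+1})<\infty$. Each state belongs to at most two stages, so each $\gamma_i$ is bounded. After enumerating the states, $\bar\gamma_{ij}=2^{-j}$ gives (B).

Only the ramps change the radius. Let $c$ be the sum over all ramps of the current pulse rate times $d^{-2}$. Ramp $k$ contributes at most $d\cdot\sqrt d\cdot d^{-2}\le\eps_k$ to $\int c(X_t)dt$. Where the sum is infinite, reset $c$ and all rates to zero; this affects only a null set of times. Then (V1) holds, and we have a finite-mass Gibbs model.

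The event $\bigcap_k\Gamma_k$ has positive probability. On it the stages run in order before time $T$, and the chain passes through all of them with conditional probability at least $1/2$. Hence $\PP(\zeta\le T)>0$, and $E^QA_T<1$ by (\ref{density}).
\end{proof}

\begin{corollary}
Consider the statement that $A$ is a martingale for every finite-mass Gibbs model.
\begin{itemize}
\item[(a)] For a deterministic continuous $Z$, it holds if and only if each $t>0$ has some $s<t$ such that $Z$ has finite variation on $[s,t]$.
\item[(b)] For fractional Brownian motion, it holds if and only if the Hurst index is $1/2$.
\end{itemize}
\end{corollary}

\begin{proof}
A deterministic process is a semimartingale exactly when it has finite variation. In (a) we may take $s$ rational, and the admissible $t$ for a given $s$ form an interval. So the stated condition is equivalent to the existence of a cover.

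For (b), consider any interval with rational endpoints. If the index is below $1/2$, the sums of squared increments tend to infinity in probability. If it is above $1/2$, they tend to zero while the total variation is a.s.\ infinite (see \cite{Ro}). In neither case can $Z$ agree on that interval with a continuous semimartingale on an event of positive probability. So no cover exists.
\end{proof}

\section{Filtering equations}

Assume that $Y_0$ is independent of $X$, so that $X$ and $Y$ are independent under $Q$. Let $E^*$ denote integration over $X$ with the path of $Y$ fixed. The unnormalized filter is $\sigma_t(\varphi)=E^*[A_t\varphi(X_t)]$. The Duncan--Mortensen--Zakai equation of \cite{Ko} extends to our setting without any moment assumption.

\begin{corollary}
Suppose the hypotheses of Theorem \ref{main} hold and $X$ has generator $L$. For $\varphi\in D_L$ we have $E^P[\varphi(X_t)\mid Y_s,\ s\le t]=\sigma_t(\varphi)/\sigma_t(1)$ $P$-a.s. Moreover, $Q$-a.s.,
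\[
\sigma_t(\varphi)=\sigma_0(\varphi)+\int_0^t\sigma_s\big(L\varphi+(\bar\gamma_{Y_s}-\gamma_{Y_s})\varphi\big)ds
+\int_0^t\sigma_{s-}\Big(\Big[\frac{\gamma_{Y_{s-}Y_s}}{\bar\gamma_{Y_{s-}Y_s}}-1\Big]\varphi\Big)dN_s .
\]
\end{corollary}

\begin{proof}
The first claim is Bayes' rule. Let $W_0=0$ and let $W_n$ be the jump times of $Y$. We have $E^QA_{t\wedge W_n}=1$. So for almost every observation path, each finite $W_n$ satisfies $E^*A_{W_n}<\infty$ and is not a fixed time of discontinuity of $X$. Fix such a path.

On $[W_n,W_{n+1})$, with $y=Y_{W_n}$,
\[
A_t+\int_{W_n}^t\gamma_y(X_s)A_s\,ds\le A_{W_n}e^{\bar\gamma_y(t-W_n)},
\]
and integration by parts gives
\[
d\big(A_t\varphi(X_t)\big)=A_t\big(L\varphi+(\bar\gamma_y-\gamma_y)\varphi\big)(X_t)\,dt+A_t\,dM^\varphi_t .
\]
By the first display, the local martingale term has an $E^*$-integrable supremum on bounded intervals. It therefore has mean zero, which gives the equation between jumps. At a jump, $A$ is multiplied by the rate ratio, which gives the last term.
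\end{proof}

\section{Conclusions and Highlights}

\subsection{Rate Changes}
The bounds (\ref{C}) can be replaced by the test (\ref{test}), which admits lattice rates of more than quadratic growth. The test is sharp for the class of models that it describes. It is not necessary for an individual model, and it does not contain every Lyapunov or capacity criterion.

\subsection{Hidden Signals}
Checking the formula for each frozen value of the signal is not enough. A Brownian signal causes no trouble under (V3) and (\ref{test}), but it can cause explosion once $\int^\infty dr/g(r)$ converges. Path regularity is not the deciding property either, since fractional Brownian motions that are smoother than Brownian motion also fail.

\subsection{Mathematics}
Both directions compare the entropy of the chain with the gain from betting on the signal. For a semimartingale, It\^o's formula limits that gain. Otherwise the gain is unlimited, and sweeps convert it into outward motion. The rates in this converse depend upon the history of $Z$. We have not determined the admissible signals when the rates may depend only upon its current value.

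\begin{thebibliography}{99}
\bibitem{BSV} M. Beiglb\"ock, W. Schachermayer and B. Veliyev. A direct proof of the Bichteler--Dellacherie theorem and connections to arbitrage. \emph{Ann. Probab.} 39 (2011), 2424--2440.
\bibitem{BS} W. Brannath and W. Schachermayer. A bipolar theorem for $L^0_+(\Omega,\mathcal F,P)$. \emph{S\'eminaire de Probabilit\'es XXXIII} (1999), 349--354.
\bibitem{CJK} J. Czartowski, A. de Oliveira Junior and K. Korzekwa. Thermal recall: memory-assisted Markovian thermal processes. \emph{PRX Quantum} 4 (2023), 040304.
\bibitem{EL} S. N. Ethier and J. Lee. The flashing Brownian ratchet and Parrondo's paradox. arXiv:1710.05295.
\bibitem{Fo} M. Folz. Volume growth and stochastic completeness of graphs. arXiv:1201.5908.
\bibitem{GT} M. Gim and G. Trutnau. Conservativeness criteria for generalized Dirichlet forms. arXiv:1605.04846.
\bibitem{Go} J. Goodman. Simple pure-jump strict local martingales from continuous-time Markov chains. arXiv:2612.14129.
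\bibitem{Gr} A. Grigor'yan. Analytic and geometric background of recurrence and non-explosion of the Brownian motion on Riemannian manifolds. \emph{Bull. Amer. Math. Soc.} 36 (1999), 135--249.
\bibitem{GHM} A. Grigor'yan, X. Huang and J. Masamune. On stochastic completeness of jump processes. \emph{Math. Z.} 271 (2012), 1211--1239.
\bibitem{GHHS} Q. Gu, L. Hao, X. Huang and Y. Sun. Flow decomposition and stochastic completeness of weighted graphs. arXiv:2609.26138.
\bibitem{HK} R. Huang and T. Kumagai. Stability and instability of Gaussian heat kernel estimates for random walks among time-dependent conductances. arXiv:1506.02193.
\bibitem{HKS} X. Huang, M. Keller and M. Schmidt. On the uniqueness class, stochastic completeness and volume growth for graphs. \emph{Trans. Amer. Math. Soc.} 373 (2020). arXiv:1812.05386.
\bibitem{Ja} J. Jacod. Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Z. Wahrsch. Verw. Gebiete} 31 (1975), 235--253.
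\bibitem{Ko} M. A. Kouritzin. Sampling and filtering with Markov chains. arXiv:2308.06192.
\bibitem{LM} D. L\'epingle and J. M\'emin. Sur l'int\'egrabilit\'e uniforme des martingales exponentielles. \emph{Z. Wahrsch. Verw. Gebiete} 42 (1978), 175--203.
\bibitem{Na} J. Nash. Continuity of solutions of parabolic and elliptic equations. \emph{Amer. J. Math.} 80 (1958), 931--954.
\bibitem{Ro} L. C. G. Rogers. Arbitrage with fractional Brownian motion. \emph{Math. Finance} 7 (1997), 95--105.
\bibitem{SFS} N. Shiraishi, K. Funo and K. Saito. Speed limit for classical stochastic processes. \emph{Phys. Rev. Lett.} 121 (2018), 070601.
\bibitem{SH} A. Sokol and N. R. Hansen. Exponential martingales and changes of measure for counting processes. arXiv:1205.2244.
\bibitem{Zh} Y. Zhang. On the nonexplosion and explosion for nonhomogeneous Markov pure jump processes. arXiv:1511.05011.
\bibitem{DF} \emph{Analysis of Dirichlet forms I: stochastic completeness.} Preprint, arXiv:2612.07489.
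\end{thebibliography}

\end{document}
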